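\documentclass[a4paper,runningheads]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wsp}{\textsc{WSP}}
\newtheorem{observation}{Observation}

\title{Single-Exponential Dynamic Programming for Workflow Satisfiability:
A Dichotomy for Seniority Orders of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Single-Exponential Dichotomy for Workflow Satisfiability}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The workflow satisfiability problem asks for an assignment of $n$ users to $k$ steps that respects given authorizations and constraints. With seniority constraints, dynamic programming solves it in time $2^{O(k)}n^{O(1)}$ when the user hierarchy has bounded treewidth. We determine how far this running time extends for classes of organizations that have a seniority order of bounded width (a linear ranking, for example) and a fixed number of further, arbitrary binary relations. The answer depends on one kind of obstruction, which we call a ladder. If large ladders are excluded, we give a $2^{O(k)}n^{O(1)}$ algorithm. Otherwise we prove, unconditionally, that no dynamic program building the set of valid plans by unions and products meets such a bound. For hereditary classes with large ladders the cost is at least $2^{\Omega(k\log\log k)}$, already when $n\le k$, and this gap cannot be widened for such instances. The algorithm also applies to planar hierarchies of bounded height, which have unbounded treewidth and clique-width.
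\end{abstract}

\section{Introduction}

A workflow divides a business process into steps, each of which must be carried out by an authorized user. Security policies restrict the choice further. Two steps may have to go to different users, or an approval may have to come from someone senior to the person who made the request. The workflow satisfiability problem (WSP) asks whether all these requirements can be met at once. The number $k$ of steps is usually much smaller than the number $n$ of users, so one looks for algorithms that confine the exponential cost to $k$.

Crampton, Crowston, Gutin, Jones and Ramanujan~\cite{CCGJR} gave the first such algorithm for seniority constraints. It runs in time $O(nk4^k(r+2+3^{r+1})^k)$ when the Hasse diagram of the hierarchy has treewidth $r$, and they showed that the problem is hard for general hierarchies. For fixed $r$ their running time is \emph{single-exponential}, that is, of the form $2^{O(k)}n^{O(1)}$. Fixed-parameter tractability is now known for far wider classes, by logical methods with a much worse dependence on $k$. This leaves the question of which organizations allow a single-exponential algorithm.

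We answer the question for dynamic programming, under one assumption: the seniority order has bounded width. A linear ranking, such as date of appointment, qualifies. The constraints may also use a fixed number of other binary relations, on which we assume nothing. A management hierarchy of any shape may be one of them. The obstruction is a \emph{ladder}: an array of users that spans many levels of seniority and whose rows can be aligned column by column using the available relations. For every class of such organizations we prove the following.
\begin{itemize}
\item If the class excludes large ladders, then WSP is solvable in single-exponential time (Theorem~\ref{thm:alg}). The algorithm builds the set of valid plans by unions and products.
\item Otherwise, no single-exponential number of unions and products suffices. If the class is closed under deleting users, $2^{\Omega(k\log\log k)}$ operations are needed, even when $n\le k$ (Theorem~\ref{thm:circuit}). No complexity hypothesis is used.
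\end{itemize}
The unusual bound $2^{\Theta(k\log\log k)}$ is attained, for $n\le k$, by the constraint ``senior by at least a given margin'' (Theorem~\ref{thm:margin}). For unrestricted algorithms, our lower bound takes the form of a reduction from 3-coloring (Theorem~\ref{thm:time}).

To use the algorithm on a hierarchy of large width, it is enough to add a linear ranking that creates no large ladder. This is possible for bounded treewidth, which recovers the single-exponential bound of~\cite{CCGJR}, with worse constants and a worse polynomial. It is also possible for planar hierarchies of bounded height (Theorem~\ref{thm:planar}). So the dividing line is neither treewidth nor clique-width.

Section~\ref{sec:wsp} defines the problem and discusses earlier work, and Sec.~\ref{sec:ladders} introduces ladders. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:hard} gives the lower bounds, whose proofs are in the appendix.

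\paragraph{Terminology and Notation.}
We write $[m]=\{1,\dots,m\}$, and logarithms are binary. The \emph{width} and \emph{height} of a partial order are the largest sizes of an antichain and a chain. For sets, $X<Y$ means that $x<y$ for all $x\in X$ and $y\in Y$. An \emph{interval} of a linear order is a set of consecutive elements.

We use three standard facts about a finite set family of VC-dimension at most $v$. First, it has at most $(|X|+1)^v$ traces on any set $X$ (the Sauer--Shelah lemma). Now suppose its members are nonempty and its fractional transversal number is $\tau^*$. Then it has a transversal of size bounded in terms of $v$ and $\tau^*$ (the $\varepsilon$-net theorem~\cite{HW}). Finally, there is a distribution on its members under which each point lies in the random member with probability at most $1/\tau^*$ (LP duality).

\section{Workflow Satisfiability}\label{sec:wsp}

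An \emph{organization} $(U,<,\rho_1,\dots,\rho_t)$ consists of a set $U$ of $n$ users, a strict partial order $<$ called \emph{seniority}, and binary relations $\rho_1,\dots,\rho_t$ on $U$. In a class $\cO$ of organizations, $t\ge0$ is fixed. The class has \emph{bounded width} if its seniority orders do. It is \emph{hereditary} if it is closed under deleting users.

An instance of $\wsp(\cO)$ consists of an organization in $\cO$, a set $S$ of $k$ steps, a list $L(s)\subseteq U$ for each step, and a set of constraints $(\rho,s,s')$, where $s\ne s'$ and $\rho$ is one of $=,\ne,<,\rho_1,\dots,\rho_t$. A \emph{plan} on $T\subseteq S$ is a map $\pi:T\to U$. It is \emph{valid} if $\pi(s)\in L(s)$ for all $s\in T$ and $(\pi(s),\pi(s'))\in\rho$ for every constraint with $s,s'\in T$. We must decide whether there is a valid plan on $S$.

The \emph{type} $\tp(u,v)$ records which of $=,<,\rho_1,\dots,\rho_t$ contain $(u,v)$ and which contain $(v,u)$. There are at most $q=4^{t+2}$ types. Our algorithms allow a constraint to be any condition on $\tp(\pi(s),\pi(s'))$, such as incomparability. The lower bounds use only the constraints listed above.

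As an example, let the users be distinct integers, representing lengths of service. A policy may require the approver of a payment to have served at least $m$ days longer than its preparer. We write $u\ll v$ if $u+m\le v$, where $m\ge1$ is an integer, and call $(U,<,\ll)$ a \emph{margin organization}.

\subsection{Plan Circuits}

A \emph{plan circuit} is an acyclic circuit in which each gate has a \emph{scope} $T\subseteq S$ and computes a set of plans on $T$. An input gate computes a single assignment $s\mapsto u$, the empty plan, or the empty set. A \emph{union} gate has two inputs with equal scopes. A \emph{product} gate has two inputs with disjoint scopes and combines their plans in all possible ways. A circuit \emph{for an instance} is one whose output is the set of valid plans on $S$. Its size is its number of gates.

These are the decomposable circuits of knowledge compilation~\cite{Dar} and the factorized representations of database theory~\cite{OZ,BV}. They model dynamic programs that branch over alternatives and combine solutions to independent subproblems. The algorithm of~\cite{CCGJR} is of this kind, if each step is assigned at the node where its user is forgotten. One pass through a circuit decides satisfiability, or decides whether a partly executed workflow can be completed.

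\subsection{Related Work}

Wang and Li~\cite{WL} began the parameterized study of WSP. Crampton, Gutin and Yeo~\cite{CGY} gave single-exponential algorithms for $=$ and $\ne$. First-order model checking, and hence WSP, is fixed-parameter tractable on posets of bounded width~\cite{GHL}, on ordered structures of bounded twin-width~\cite{TW4}, and on monadically dependent graph classes~\cite{DMT}. For hereditary classes of ordered graphs, twin-width marks the limit of tractable model checking, under a standard hypothesis~\cite{TW4}. Our dichotomy is a counterpart of that result at the single-exponential level.

Single-exponential time has been studied mostly for graph homomorphism, where the target graph plays the role of the organization. Algorithms exponential in the numbers of vertices are known for targets of bounded clique-width~\cite{Wah} and bounded extended clique-width~\cite{DB}. Carbonnel~\cite{Car} obtains time $2^{O(k)}n^{O(1)}$ for targets excluding a topological minor. That result includes planar targets, but it concerns adjacency constraints, whereas Theorem~\ref{thm:planar} also allows $\ne$, seniority and negations. Berkholz and Vinall-Smeeth~\cite{BV} classify circuit size when the source structure, rather than the target, is restricted.

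Several of our tools are borrowed. Regular arrays are finite indiscernible sequences, and ladders resemble the long path property of permutation classes~\cite{JOP}. Lemma~\ref{lem:refine} is in the spirit of distal cell decompositions~\cite{CS}, and combines duality with $\varepsilon$-nets as Alon and Kleitman do~\cite{AK}. Lemma~\ref{lem:split} uses random radii, as in padded decompositions~\cite{CKR}. Our reduction groups variables and guesses multisets of values, following~\cite{FGKM,Cyg}. The algorithm for margins adapts the idea behind the $2^{O(k\log\log k)}$ algorithm of Dabrowski \emph{et al.}~\cite{DJOO} for binary difference constraints with bounded coefficients.

\section{Regular Arrays and Ladders}\label{sec:ladders}

Consider an array $(u_{i,j})$ of users with rows $i\in[\ell]$ and columns $j\in[N]$, where $N\ge3$. It is \emph{regular} if $\tp(u_{i,j},u_{i',j'})$ depends only on $i$, $i'$ and whether $j<j'$, $j=j'$ or $j>j'$. Two rows $i\ne i'$ are \emph{linked} if these three types are not all the same. This defines the \emph{link graph} on the rows. Rows $R,R'$ are \emph{apart} if $R<R'$ or $R'<R$.

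\begin{definition}
For $b\ge2$, a \emph{$(b,N)$-ladder} is a regular array with $N$ columns that has a connected link graph and includes $b$ rows $R_1<\dots<R_b$. A class is \emph{ladder-free} if, for some $b$ and $N$, none of its members contains a $(b,N)$-ladder.
\end{definition}

Margin organizations are not ladder-free: take $m=N$ and $u_{i,j}=iN+j$. Consecutive rows are linked because $u_{i,j}\ll u_{i+1,j'}$ exactly when $j\le j'$.

Nor are partial orders of width two, with no further relations. Put $u_{i,j}<u_{i',j'}$ if $i'=i$ and $j<j'$, or $i'=i+1$ and $j\le j'$, or $i'\ge i+2$. The even rows form one chain and the odd rows another. Consecutive rows are linked, and the odd rows are pairwise apart.

\begin{observation}\label{obs}
\begin{enumerate}
\item For all $\ell$ and $N$, every sufficiently long sequence of $\ell$-tuples has a subsequence forming the $N$ columns of a regular array.
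\item A row of a regular array is constant or has distinct entries. A constant row is linked to no other row.
\item If rows $i,i'$ are linked then, possibly after exchanging them, one of $=,<,\rho_1,\dots,\rho_t$ contains $(u_{i,j},u_{i',j'})$ exactly when $j\circ j'$, for some $\circ$ among $=,\ne,\le,\ge,<,>$.
\item Let $<$ be linear, and let $i,i'$ be nonconstant rows that are not apart. Then both increase or both decrease, and for $j\ne j'$ the user $u_{i,j}$ compares with $u_{i',j'}$ as it does with $u_{i,j'}$.
\end{enumerate}
\end{observation}
\begin{proof}
Item 1 is Ramsey's theorem. Items 2 and 3 follow from regularity; for a constant row, compare its first three entries with $u_{i',2}$. In item 4, an equality $u_{i,j}=u_{i',j'}$ with $j\ne j'$ would make the rows constant. If the comparison were the same for $j<j'$ and $j>j'$, it would also be the same for $j=j'$, because $u_{i,2}$ lies between $u_{i,1}$ and $u_{i,3}$. The rows would then be apart. So the comparisons differ, $u_{i',2}$ lies between $u_{i,1}$ and $u_{i,3}$, and symmetrically. The claim follows.\qed
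\end{proof}

\begin{lemma}\label{lem:trim}
If $<$ has width at most $w$, every $(b,N)$-ladder contains a $(b,N)$-ladder with at most $2wb^2$ rows.
\end{lemma}
\begin{proof}
Suppose the link graph has a shortest path with $2wb$ vertices. Alternate vertices give $wb$ pairwise unlinked rows. Their first entries are distinct, so $b$ of them form a chain, by Dilworth's theorem. The corresponding rows are pairwise apart, and we keep the path. Otherwise, keep shortest paths from $R_1$ to $R_2,\dots,R_b$.\qed
\end{proof}

\emph{Adding a ranking} $\prec$ to an organization means forming $(U,\prec,<,\rho_1,\dots,\rho_t)$, in which the linear order $\prec$ is the seniority order and $<$ is one of the other relations.

\begin{lemma}\label{lem:linear}
Rankings can be added in polynomial time to the members of a ladder-free class of bounded width so that the resulting class is ladder-free.
\end{lemma}
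\begin{proof}
Partition $U$ into at most $w$ chains and concatenate them. Suppose the new class is not ladder-free, and let $b,N$ be given. By Lemma~\ref{lem:trim}, it has $(wb,N')$-ladders with at most $2(wb)^2$ rows and arbitrarily large $N'$. Keep $N$ columns on which each row stays in one chain. Between two rows, $\prec$ now either agrees with $<$ or is constant. So all links survive when $\prec$ is removed. Of the $wb$ ordered rows, $b$ lie in one chain, and we have a $(b,N)$-ladder in the original class.\qed
\end{proof}

\section{Single-Exponential Algorithm for Ladder-Free Classes}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Let $\cO$ be a ladder-free class of bounded width. Given an instance of $\wsp(\cO)$, we can construct a plan circuit for it, and hence solve it, in time $2^{O(k)}n^{O(1)}$. The implied constants depend on $\cO$.
\end{theorem}

By Lemma~\ref{lem:linear}, we assume throughout the proof that $<$ is linear. Fix $b$ and $N\ge\max(b,3)$ such that there is no $(b,N)$-ladder. Constants may depend on $b$, $N$ and $t$.

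We first describe the approach. The algorithm of~\cite{CCGJR} stores a constant number of bits for each step, namely the relation of its user to a bag. We have no small bags, so we store a constant number of bits \emph{on average}. We build a tower of ever finer partitions of $U$. Every plan can be split into independent parts in such a way that most steps need only be located in a coarse partition, and very few in a fine one. The parts are solved recursively. To stop the descriptions from accumulating, we arrange that each old description becomes cheaper at every level of the recursion.

\subsection{Classes of Users}

A user $z$ \emph{distinguishes} $u$ and $v$ if $\tp(u,z)\ne\tp(v,z)$. For $Z\subseteq U$, a \emph{$Z$-class} is a maximal set of users no two of which are distinguished by a member of $Z$. Each member of $Z$ is a class by itself, and every other class lies in an interval disjoint from $Z$.

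\begin{lemma}\label{lem:vc}
There is a constant $d\ge1$ such that every $Z$ has at most $(|Z|+1)^d$ classes.
\end{lemma}
\begin{proof}
By the Sauer--Shelah lemma, it suffices to bound, for each type $\theta$, the VC-dimension of the sets $\{z:\tp(u,z)=\theta\}$, $u\in U$. Suppose they shatter $bM$ users. Divide these into $b$ consecutive blocks $z_{i,1},\dots,z_{i,M}$. Choose $u_j$ such that $\tp(u_j,z_{i,j'})=\theta$ exactly when $j=j'$. If $M$ is large, $N$ of the columns $(u_j,z_{1,j},\dots,z_{b,j})$ form a regular array. Its first row is linked to all the others, so it is a $(b,N)$-ladder.\qed
\end{proof}

Given a sequence of distinct users, call one of them \emph{needed for} a set $Y$ if it is the first in the sequence to distinguish some two users of $Y$.

\begin{lemma}\label{lem:needed}
There is a constant $p\ge1$ such that, for every sequence and all sets $Y_1<\dots<Y_b$, at most $p$ users are needed for every $Y_i$ simultaneously.
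\end{lemma}
\begin{proof}
Let $z_1,\dots,z_M$ be such users, in the order of the sequence, and let $z_j$ be the first to distinguish $v_{i,j},v'_{i,j}\in Y_i$. Form a column from $z_j$ and these $2b$ users. If $M$ is large, pass to a regular array with $N$ columns. The users $v_{i,j},v'_{i,j}$ are distinguished by $z_j$ but not by $z_{j'}$ for $j'<j$. So for each $i$ the $z$-row is linked to one of the two rows in $Y_i$. These rows and the $z$-row form a $(b,N)$-ladder.\qed
\end{proof}

Call two disjoint sets $A,A'$ \emph{adjacent} if $\tp$ is not constant on $A\times A'$. This defines a graph $G_Z$ on the $Z$-classes. The \emph{ball} $B_Z(u,r)$ is the union of the classes at distance at most $r$ from the class of $u$. If $Z\subseteq Z'$, then adjacent $Z'$-classes lie in equal or adjacent $Z$-classes.

The next lemma is the main structural step. It is essential that $D$ and $a$ do not depend on $r$.

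\begin{lemma}\label{lem:refine}
There are constants $D\ge1$ and $a\ge2$ such that, for every $r\ge1$, there is a constant $C_r$ with the following property. Given $Z$, we can find in polynomial time a set $Z'\supseteq Z$ with $|Z'|+1\le C_r(|Z|+1)^a$ such that every ball $B_{Z'}(u,r)$ meets at most $D$ of the $Z$-classes.
\end{lemma}
\begin{proof}
Choose $D$ so that every graph on $D+1$ vertices has a clique of size $b$ or an independent set of size $q^p+1$. Put $\ell=(D+1)(3r+1)$, and fix distinct $Z$-classes $K_0,\dots,K_D$. A \emph{web} is a set of at most $\ell$ users that meets every $K_i$, together with a partition into \emph{groups} that are connected under adjacency. A user \emph{breaks} a web if it distinguishes two members of one group. Every web has a group with at least two members, and either of them breaks it.

Suppose $Z'\supseteq Z$ and $B_{Z'}(u,r)$ meets every $K_i$. Then $G_{Z'}$ has a subtree with at most $(D+1)r$ edges that includes a class inside each $K_i$. Pick a user from each of these $D+1$ classes, and three users witnessing each edge. Grouping them by $Z'$-class gives a web that no member of $Z'$ breaks.

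It therefore suffices to show that a bounded number of users together break all webs. We can then find these users by exhaustive search and add them to $Z$, for each choice of $K_0,\dots,K_D$. By Lemma~\ref{lem:vc}, the size bound holds with $a=d(D+1)$.

Associate with each web the set of users that break it. The trace of this set on a set $X$ is determined by the partition into groups and the $X$-classes of the users of the web. So there are $O((|X|+1)^{d\ell})$ traces, and the family has bounded VC-dimension. By the $\varepsilon$-net theorem, we need only bound its fractional transversal number $\tau^*$.

Suppose $\tau^*>\ell M^2$, for a large constant $M$. Draw $M$ webs independently from the dual distribution. By the union bound, with positive probability no user of one web breaks another web. Write each web as a tuple of distinct users, starting with members of $K_0,\dots,K_D$. Keep $N$ webs that have the same length and the same partition of positions into groups, and that form a regular array $(u_{i,j})$.

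We claim that its link graph is connected. Let $i\ne i'$ be positions in one group. Since no web breaks another,
\begin{equation}\label{eq:unbroken}
\tp(u_{i,j},u_{h,j'})=\tp(u_{i',j},u_{h,j'})\quad\text{for every row $h$ and all $j\ne j'$.}
\end{equation}
Take $h=i$. Row $i$ is not constant, since otherwise \eqref{eq:unbroken} gives $u_{i',j}=u_{i,j}$. As $<$ is linear, the left side differs for $j<j'$ and $j>j'$, so $i$ and $i'$ are linked. Next, if two groups are adjacent, some $u_{h,j}$ in one distinguishes some $u_{i,j},u_{i',j}$ in the other. By \eqref{eq:unbroken}, $h$ is linked to $i$ or to $i'$. This proves the claim.

As there is no $(b,N)$-ladder, no $b$ of the first $D+1$ rows are pairwise apart. Hence there are $q^p+1$ of them, no two of which are apart. By Observation~\ref{obs}(4), the columns of these rows form sets $Y_1<\dots<Y_N$, possibly after reversing the numbering. Every $Y_j$ consists of one user from each of the same $q^p+1$ classes of $Z$. List $Z$ in any order. Then the same members of $Z$ are needed for every $Y_j$. They tell $q^p+1$ users apart, so there are more than $p$ of them. This contradicts Lemma~\ref{lem:needed}.\qed
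\end{proof}

We also need a coarse partition from which to start. Given weights $\omega:U\to[0,1]$, list $U$ in order of nonincreasing weight. The \emph{load} of a set is the total weight of the users needed for it. Load is monotone under inclusion. Put
\[
h=8Db,\qquad m=h+2D,\qquad W=\max\{hp2^h,\;2D^2+2\}.
\]

\begin{lemma}\label{lem:cut}
Let $\omega$ have total weight at most $W$, and let $Y\subseteq U$ with $|Y|>2D$. We can find in polynomial time a set $Z_0$ of at most $m$ users such that every $Z_0$-class has load at most $W/(4D)$ and contains at most $|Y|/(2D)$ users of $Y$.
\end{lemma}
\begin{proof}
Scan $U$ in increasing order. Whenever the load of the current interval exceeds $W/(4D)$, put its last user into $Z_0$ and start a new interval. Suppose $h$ intervals are closed in this way. Their loads sum to more than $2bW$. Users needed for fewer than $b$ of them contribute at most $bW$. By Lemma~\ref{lem:needed} there are at most $p2^h$ other users, and they contribute at most $hp2^h\le W$. This is a contradiction. Finally, add every $\lceil|Y|/(2D)\rceil$-th user of $Y$ to $Z_0$.\qed
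\end{proof}

\subsection{Splitting a Plan}

Put $g=2Da^3$ and $r=(2g+1)D$. Starting from a set $Z_0$ of at most $m$ users, apply Lemma~\ref{lem:refine} repeatedly to obtain $Z_0\subseteq Z_1\subseteq\cdots$. Since $C_r(|Z_{i+1}|+1)\le(C_r(|Z_i|+1))^a$, there is a constant integer $\alpha\ge1$ with $|Z_i|\le2^{\alpha a^i}$. Stop at the first index $H\ge1$ with $2^{\alpha a^H}\ge n$, and replace $Z_H$ by $U$. We call this the \emph{tower} on $Z_0$. The \emph{cost} of level $i$ is $\kappa_i=2\alpha a^i$, so that
\begin{equation}\label{eq:kraft}
\sum_{i=1}^H|Z_i|\,2^{-\kappa_i}\le1.
\end{equation}
Write $B_i$ for $B_{Z_i}$. The ball $B_{i+1}(u,r)$ meets at most $D$ classes of $Z_i$, and these are connected in $G_{Z_i}$. Hence
\begin{equation}\label{eq:shrink}
B_{i+1}(u,r)\subseteq B_i(u,D-1).
\end{equation}
A \emph{label} is a nonempty set of at most $D$ classes of $Z_0$. Put $\beta=32\alpha^3a^6$.

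\begin{lemma}\label{lem:split}
For every plan $\pi:T\to U$, we can give each $s\in T$ a label and a level $i(s)\in[H]$ such that:
\begin{enumerate}
\item the label of $s$ includes the $Z_0$-class of $\pi(s)$;
\item if $s,s'$ have different labels, then $\tp$ is constant between the $Z_{i(s)}$-class of $\pi(s)$ and the $Z_{i(s')}$-class of $\pi(s')$;
\item $\sum_{s\in T}\kappa_{i(s)}^3\le\beta|T|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the labels linearly, and choose $x_2,\dots,x_H\in[g]$ independently and uniformly. Let $f_1(u)$ be the set of $Z_0$-classes meeting $B_1(u,D)$, and for $i\ge2$ let
\[
f_i(u)=\min\{f_{i-1}(v):v\in B_i(u,2x_iD)\}.
\]
Each $f_i$ is constant on $Z_i$-classes. We claim that, for all $u$ and $i\in[H]$,
\begin{equation}\label{eq:near}
f_H(u)=f_i(v)\quad\text{for some }v\in B_i(u,D-1).
\end{equation}
This is clear for $i=H$. If it holds for $i+1$, then $f_H(u)=f_i(v)$ for some $v\in B_{i+1}(u,D-1+2gD)$, and \eqref{eq:shrink} gives it for $i$.

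Call $u$ \emph{safe at $i$} if $f_i$ is constant on $B_i(u,D)$. Every user is safe at $H$, since $G_U$ has no edges. Give $s$ the label $f_H(\pi(s))$, and let $i(s)$ be the first level at which $\pi(s)$ is safe.

Item 1 follows from \eqref{eq:near} with $i=1$. For item 2, let $i=i(s)\le i(s')$. By safety and \eqref{eq:near}, $f_H$ is constant on $B_i(\pi(s),1)$. So $\pi(s')$ is outside this ball, and the $Z_i$-classes of $\pi(s)$ and $\pi(s')$ are distinct and nonadjacent. The latter contains the $Z_{i(s')}$-class of $\pi(s')$.

For item 3, fix $u$, $i\ge2$ and $x_2,\dots,x_{i-1}$. Let $\mu(y)$ be the minimum of $f_{i-1}$ on $B_i(u,y)$. For $0\le y\le r$, this function is nonincreasing and takes at most $D$ values. So $\mu((2x_i-1)D)=\mu((2x_i+1)D)$ for all but at most $D$ choices of $x_i$. In that case $u$ is safe at $i$, because for $v\in B_i(u,D)$ the ball $B_i(v,2x_iD)$ is sandwiched between the two corresponding balls around $u$. Therefore $\Pr[i(s)\ge i]\le(D/g)^{i-2}$ for all $i\ge1$, and
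\[
\mathbb{E}\,\kappa_{i(s)}^3\le\sum_{i\ge1}8\alpha^3a^{3i}(2a^3)^{2-i}=\beta.
\]
Some choice of $x_2,\dots,x_H$ thus satisfies item 3.\qed
\end{proof}

Lemma~\ref{lem:split} is used only in the analysis. The algorithm is deterministic.

\subsection{The Dynamic Program}

We now prove Theorem~\ref{thm:alg}.

\paragraph{\bf The tree.}
We construct a rooted tree whose nodes carry pairs $(Y,\omega)$, where $Y\subseteq U$ and $\omega:U\to[0,1]$ has total weight at most $W$. The root carries $(U,0)$. A node with $|Y|\le2D$ is a leaf. At any other node, take $Z_0$ from Lemma~\ref{lem:cut} and build the tower on it. For each label $F$, create a child $(Y_F,\omega_F)$ with $Y_F=Y\cap\bigcup F$. Choose at most $D^2$ members of $Z_0$ that distinguish the classes of $F$ from each other. Let $\omega_F(z)$ be the largest of the following values that applies:
\begin{enumerate}
\item[(a)] $\min\{1,2\omega(z)\}$, if $z$ is needed for a class in $F$;
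\item[(b)] $1$, if $z$ is one of the chosen members of $Z_0$;
\item[(c)] $2^{-\kappa_i}$, where $i\ge1$ is least with $z\in Z_i$.
\end{enumerate}
By Lemma~\ref{lem:cut} and \eqref{eq:kraft}, the total weight is at most $W/2+D^2+1\le W$, and $|Y_F|\le|Y|/2$. Each node has a bounded number of children and the depth is at most $\log n$. So the tree can be built in polynomial time.

\paragraph{\bf The states.}
For an integer $\lambda\ge0$, a \emph{$\lambda$-cell} of $(Y,\omega)$ is a nonempty intersection of $Y$ with a class of $\{z:\omega(z)\ge2^{-\lambda}\}$. This set has at most $W2^\lambda$ members, so there are at most $(2W)^d2^{d\lambda}$ such cells.

A \emph{state} at a node consists of a set $T\subseteq S$ and, for each $s\in T$, an integer $\lambda(s)\ge0$ and a $\lambda(s)$-cell $A_s$, subject to
\begin{equation}\label{eq:budget}
\sum_{s\in T}\lambda(s)\le2\beta k.
\end{equation}
A node has at most $2^k\cdot2^{2\beta k+k}\cdot(2W)^{dk}2^{2\beta dk}=2^{O(k)}$ states.

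\paragraph{\bf The recurrence.}
We define a set $P(\sigma)$ of plans on $T$ for each state $\sigma$. At a leaf, it consists of all valid plans with $\pi(s)\in A_s$ for every $s\in T$. There are at most $(2D)^k$ candidates.

At any other node, a \emph{transition} from $\sigma$ is a choice of one state at each child such that:
\begin{itemize}
\item their sets of steps partition $T$;
\item the new cell $A'_s$ of each step is contained in $A_s$;
\item each constraint on steps $s,s'$ in different parts holds for all pairs in $A'_s\times A'_{s'}$.
\end{itemize}
Let $P(\sigma)$ be the union, over all transitions, of the product of the sets $P(\cdot)$ of the chosen states. There are $2^{O(k)}$ transitions, because the number of children is bounded. This defines a plan circuit, which we can build in time $2^{O(k)}n^{O(1)}$. Its output is the root state with $T=S$ and with $\lambda(s)=0$ and $A_s=U$ for all $s$.

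\paragraph{\bf Correctness.}
By induction from the leaves, every plan in $P(\sigma)$ is valid and has $\pi(s)\in A_s$.

Conversely, let $\pi$ be a valid plan on $S$. Working down from the root, we choose a state at every node in which $A_s$ is the $\lambda(s)$-cell containing $\pi(s)$. At an internal node, apply Lemma~\ref{lem:split} to the restriction of $\pi$ to $T$. Send each step $s$ to the child given by its label $F$, so that $\pi(s)\in Y_F$, and put
\[
\lambda'(s)=\max\{\lambda(s)-1,\;\kappa_{i(s)}\}.
\]
By (c), $A'_s$ lies in the $Z_{i(s)}$-class of $\pi(s)$. By Lemma~\ref{lem:split}(2), the constraints between different parts therefore hold throughout the new cells.

To see that $A'_s\subseteq A_s$, let $u\in A'_s$. By (b), $u$ and $\pi(s)$ lie in the same class of $F$. If $u\notin A_s$, then the first user $z$ that distinguishes them has $\omega(z)\ge2^{-\lambda(s)}$ and is needed for that class. By (a), $\omega_F(z)\ge2^{-\lambda'(s)}$, contradicting $u\in A'_s$.

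It remains to check \eqref{eq:budget}. Consider a node other than the root and a step $s$ sent to it. Let $c_j(s)$ be the cost of the level given to $s$ at the $j$-th ancestor, the parent being the first. Then
\[
\lambda(s)=\max_{j\ge1}\,\bigl(c_j(s)-j+1\bigr)\le\sum_{j\ge1}\frac{c_j(s)^3}{j^2},
\]
because a term of the maximum is positive only if $c_j(s)\ge j$. Summing over $s$ and applying Lemma~\ref{lem:split}(3) at each ancestor gives at most $\beta k\sum_jj^{-2}\le2\beta k$.

So all our choices are states and they form transitions. By induction from the leaves, $\pi$ is in the output. This proves Theorem~\ref{thm:alg}.\qed

\subsection{Hierarchies of Unbounded Width}

\begin{proposition}\label{prop:tree}
Suppose $U$ is the set of leaves of a rooted binary tree, and the leaf set $X$ of every rooted subtree meets at most $\nu$ classes of $U\setminus X$. After adding the left-to-right order as a ranking, there is no $(3,N)$-ladder with $N>54\nu$.
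\end{proposition}
\begin{proof}
Each such $X$ is an interval, so the ranking creates no new classes within it. By Lemma~\ref{lem:trim}, consider a ladder with at most 18 rows. Choose $X$ containing between $N/3$ and $2N/3$ entries of $R_1$. It either misses $R_3$ or contains $R_2$. Following a path in the link graph, we find linked rows $i,i'$ and at least $N/54$ columns $j$ with $u_{i,j}\in X$ and $u_{i',j}\notin X$. For two such columns $j,j'$, one of $u_{i',j},u_{i',j'}$ distinguishes $u_{i,j}$ from $u_{i,j'}$, as the rows are linked. Hence $N/54\le\nu$.\qed
\end{proof}

A clique-width expression with $\nu$ labels gives such a tree. So does a nice tree decomposition of width $r$ of the Hasse diagram of a hierarchy with no further relations, with $\nu=3^{r+1}$: take an empty root bag, attach each user where it is forgotten, and apply~\cite[Lemma~3]{CCGJR}. The next theorem goes beyond both cases, since it includes grids, which have unbounded clique-width~\cite{GR}.

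\begin{theorem}\label{thm:planar}
Fix $h\ge2$ and $t$. Consider organizations in which $<$ has height at most $h$, and the undirected graph $G$ formed by the Hasse diagram of $<$ and the relations $\rho_1,\dots,\rho_t$ is planar. On these organizations, WSP is solvable in time $2^{O(k)}n^{O(1)}$, even if constraints are arbitrary conditions on types.
\end{theorem}
\begin{proof}
By Koebe's theorem, the users can be represented by discs with disjoint interiors in the unit square, such that neighbors in $G$ touch. The centers can be approximated in time polynomial in $n$ and the number of digits~\cite{Moh}, and the ratios of the radii can be taken to be $2^{O(n\log n)}$ (see~\cite{DLQ}). So we can compute an interior point of each disc in polynomial time. We identify each user with this point. Let $\prec$ be the order in which a depth-first traversal of the quadtree visits the points. The users in any half-open dyadic square form an interval of $\prec$.

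By Theorem~\ref{thm:alg}, it suffices to show that, after adding $\prec$, there is no $(19,N)$-ladder for a large constant $N$. Consider one with at most $\ell=2\cdot19^2$ rows. Let $Q$ be a smallest dyadic square that contains at least $N/40$ entries of some row, and rescale so that $Q$ has side 1. Let $X$ be the union of $Q$ and the eight unit squares around it. By minimality, $X$ contains fewer than $36N/40$ entries of each row. We show that every row meets $X$. This is a contradiction, since a union of nine intervals cannot split 19 rows that are pairwise apart.

Fix a power of two $\eta\le1/(2h\ell)$. Let $Z$ be the set of users whose discs have diameter greater than $\eta$ and come within distance 1 of $Q$. Each of these discs contains a disc of diameter $\eta$ within distance 2 of $Q$, so $|Z|$ is bounded. Start with the columns that witness the choice of $Q$, and discard those that meet $Z$. Keep a constant fraction of the rest, on which each row lies in one $Z$-class.

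Suppose that, on a set $J$ of $\Omega(N)$ kept columns, row $i$ lies within distance $y\le1/2$ of $Q$. Let $i'$ be linked to $i$. We claim that row $i'$ lies within distance $y+h\eta$ of $Q$ on $\Omega(N)$ of these columns.

If the rows are not apart under $\prec$, take $\Omega(N)$ columns of $J$ on which row $i$ lies in one dyadic square of side $\eta$. By Observation~\ref{obs}(4), row $i'$ lies in that square on all but two of them.

If they are apart, the link comes from $<$ or from some $\rho_e$. By Observation~\ref{obs}(3), for all but at most one $j'\in J$ there is $j\in J$ such that this relation holds between $u_{i,j}$ and $u_{i',j'}$. These two users are joined by an edge of $G$, or by a directed path in the Hasse diagram with at most $h$ vertices. The path avoids $Z$. Indeed, an inner vertex in $Z$ would lie between the two rows under $<$ on all of $J$, so $<$ would not link them. By induction along the path, all its discs have diameter at most $\eta$, and the claim follows.

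As the link graph is connected, every row has an entry within distance $\ell h\eta\le1/2$ of $Q$, and hence in $X$.\qed
\end{proof}

\section{Hardness}\label{sec:hard}

We now show that excluding ladders is necessary. The proofs of the next two theorems are in the appendix.

\begin{theorem}\label{thm:circuit}
Let $\cO$ be a class of bounded width that is not ladder-free.
\begin{enumerate}
\item There is no constant $c$ such that all instances of $\wsp(\cO)$ have plan circuits of size $O(c^kn^c)$.
\item If $\cO$ is hereditary, there are instances with $k$ arbitrarily large and $n\le k$ for which every plan circuit has size $2^{\Omega(k\log\log k)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
A class of organizations of bounded width has plan circuits of size $2^{O(k)}n^{O(1)}$ if and only if it is ladder-free.
\end{corollary}

In particular, $\wsp(=,\ne,<)$ needs circuits of size $2^{\Omega(k\log\log k)}$ already on hierarchies of width two. These have bounded twin-width~\cite{TW1}, so twin-width is not the dividing line either.

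The same reduction applies to arbitrary algorithms. By \textsc{3-Coloring} we mean the problem on graphs with $M$ vertices and maximum degree at most four.

\begin{theorem}\label{thm:time}
Let $\cO$ be a class of bounded width that is not ladder-free.
\begin{enumerate}
\item If $\wsp(\cO)$ is solvable in time $2^{O(k)}n^{O(1)}$, then \textsc{3-Coloring} is solvable in time $O(2^{\delta M})$ for every $\delta>0$.
\item Let $\cO$ be hereditary, and let $f\ge1$ be nondecreasing and computable in polynomial time. If $\wsp(\cO)$ is solvable in time $2^{kf(k)}n^{O(1)}$, then \textsc{3-Coloring} is solvable in time $2^{O(Mf(M)/\log\log M)}$.
\end{enumerate}
\end{theorem}

The conclusion of item 1 contradicts the Exponential Time Hypothesis (see~\cite[Lemma~1]{FGKM}). Under that hypothesis, our dichotomy thus holds for all algorithms. However, Lanzinger~\cite{Lan} reports that the hypothesis may recently have been refuted, and none of our theorems assumes it. For hereditary classes, the dichotomy holds for all algorithms provided only that \textsc{3-Coloring} has no $2^{O(M/\log\log M)}$ algorithm.

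Finally, the bound in Theorem~\ref{thm:circuit}(2) cannot be improved in general. Margin organizations form a hereditary class that is not ladder-free, and the following bound is $2^{O(k\log\log k)}$ when $n\le k$.

\begin{theorem}\label{thm:margin}
For margin organizations with $n\ge2$ users, given by their integers, a plan circuit can be constructed in $(c\log n)^kn^{O(1)}$ arithmetic operations, for an absolute constant $c$.
\end{theorem}
\begin{proof}
Put user $u$ in row $\lfloor u/m\rfloor$ and column $u\bmod m$. The type of a pair is determined by its rows and the order of its columns. If the row of $v$ exceeds that of $u$ by at least two, then $u\ll v$. Number the nonempty rows consecutively and put $g=\lceil\log n\rceil$. For each residue modulo $g$ in turn, call the rows with that residue \emph{borders}. Every plan puts at most $k/g$ steps on borders for some residue. So it suffices to treat plans with at most $k/g$ steps on each border, and to take the union over the residues.

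Add an empty border at each end, and process the borders in increasing order. A state records the steps placed below the current border, the steps placed on it, and the users of the latter. There are at most $3^kn^{k/g}\le6^k$ states.

Two compatible states at consecutive borders determine the set $T$ of steps placed between them. They decide all constraints among steps on the two borders, and all constraints between a step below the first border and a step above it. Constraints between $T$ and the two borders just shrink the lists of $T$.

To build the plans on $T$, try all of the at most $g^k$ assignments of rows. For each, process the nonempty columns in increasing order. Record the subset of $T$ already placed, and choose the subset to be placed in the current column. The users of the chosen steps are then known, as are their types relative to the steps already placed, so all lists and constraints can be checked. This takes $3^k(kn)^{O(1)}$ unions and products for each assignment of rows.\qed
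\end{proof}

\section{Concluding Remarks}

For seniority orders of bounded width, with any fixed number of further binary relations, ladders are the only obstruction to single-exponential plan circuits. Small separators, as used in~\cite{CCGJR}, are sufficient but not necessary. It is enough that a plan can be split while recording a bounded amount of information about the average step.

Our constants come from Ramsey's theorem and the degree of the polynomial depends on the class, so the algorithm is not practical as it stands. It would be useful to recover the linear dependence on $n$ achieved in~\cite{CCGJR}.

Two structural questions remain. Does Theorem~\ref{thm:planar} extend to all classes excluding a minor? More generally, if a class of unbounded width has single-exponential circuits for all constraints on types, can it always be made ladder-free by adding rankings?

\begin{thebibliography}{99}
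\bibitem{AK} Alon, N., Kleitman, D.J.: Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. Adv. Math. 96 (1992)
\bibitem{BV} Berkholz, C., Vinall-Smeeth, H.: A dichotomy for succinct representations of homomorphisms. In: ICALP (2023)
\bibitem{TW4} Bonnet, \'E., Giocanti, U., Ossona de Mendez, P., Simon, P., Thomass\'e, S., Toru\'nczyk, S.: Twin-width IV: ordered graphs and matrices. J. ACM 71 (2024)
\bibitem{TW1} Bonnet, \'E., Kim, E.J., Thomass\'e, S., Watrigant, R.: Twin-width I: tractable FO model checking. J. ACM 69 (2022)
\bibitem{BCMS} Bova, S., Capelli, F., Mengel, S., Slivovsky, F.: A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995
\bibitem{CKR} C\u{a}linescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. 34 (2005)
\bibitem{Car} Carbonnel, C.: Faster algorithms for graph homomorphism via tractable constraint satisfaction. arXiv:2602.23000
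\bibitem{CS} Chernikov, A., Simon, P.: Externally definable sets and dependent pairs II. Trans. Amer. Math. Soc. 367 (2015)
\bibitem{CCGJR} Crampton, J., Crowston, R., Gutin, G., Jones, M., Ramanujan, M.S.: Fixed-parameter tractability of workflow satisfiability in the presence of seniority constraints. arXiv:1210.3978
\bibitem{CGY} Crampton, J., Gutin, G., Yeo, A.: On the parameterized complexity and kernelization of the workflow satisfiability problem. arXiv:1205.0852
\bibitem{Cyg} Cygan, M., Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I., Pachocki, J., Soca{\l}a, A.: Tight lower bounds on graph embedding problems. J. ACM 64 (2017)
\bibitem{DJOO} Dabrowski, K.K., Jonsson, P., Ordyniak, S., Osipov, G.: Algorithms and complexity of difference logic. arXiv:2402.03273
\bibitem{DB} Dadsetan, A., Bulatov, A.A.: Counting homomorphisms in plain exponential time. arXiv:1810.03087
\bibitem{Dar} Darwiche, A.: Decomposable negation normal form. J. ACM 48 (2001)
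\bibitem{DLQ} Dong, S., Lee, Y.T., Quanrud, K.: Computing circle packing representations of planar graphs. arXiv:1911.00612
\bibitem{DMT} Dreier, J., M\"ahlmann, N., Toru\'nczyk, S.: First-order model checking on monadically dependent graph classes. arXiv:2611.08143
\bibitem{FGKM} Fomin, F.V., Golovnev, A., Kulikov, A.S., Mihajlin, I.: Lower bounds for the graph homomorphism problem. arXiv:1502.05447
\bibitem{GHL} Gajarsk\'y, J., Hlin\v{e}n\'y, P., Lokshtanov, D., Obdr\v{z}\'alek, J., Ordyniak, S., Ramanujan, M.S., Saurabh, S.: FO model checking on posets of bounded width. arXiv:1504.04115
\bibitem{GR} Golumbic, M.C., Rotics, U.: On the clique-width of some perfect graph classes. Int. J. Found. Comput. Sci. 11 (2000)
\bibitem{HW} Haussler, D., Welzl, E.: $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. 2 (1987)
\bibitem{JOP} Jel\'inek, V., Opler, M., Pek\'arek, J.: Long paths make pattern-counting hard, and deep trees make it harder. arXiv:2111.03479
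\bibitem{Lan} Lanzinger, M.: FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840
\bibitem{Moh} Mohar, B.: A polynomial time circle packing algorithm. Discrete Math. 117 (1993)
\bibitem{OZ} Olteanu, D., Z\'avodn\'y, J.: Size bounds for factorised representations of query results. ACM Trans. Database Syst. 40 (2015)
\bibitem{Wah} Wahlstr\"om, M.: New plain-exponential time classes for graph homomorphism. Theory Comput. Syst. 49 (2011)
\bibitem{WL} Wang, Q., Li, N.: Satisfiability and resiliency in workflow authorization systems. ACM Trans. Inf. Syst. Secur. 13 (2010)
\end{thebibliography}

\appendix
\section{Proofs of Theorems~\ref{thm:circuit} and~\ref{thm:time}}

A \emph{sparse system} is a graph with $M$ vertices, maximum degree at most four and no isolated vertices, with a binary relation on $[3]$ for each edge. A \emph{solution} is a map from the vertices to $[3]$ that satisfies all these relations. Proper 3-colorings are one example and independent sets are another.

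Fix a bound $w$ on the width. For an integer $\gamma\ge1$, put
\[
Q=2^{10\gamma},\qquad P=Q^2,\qquad b=2P+1,\qquad h=2wb^2,\qquad N=P^{2h}.
\]
The implied constants in the next lemma are absolute.

\begin{lemma}\label{lem:red}
Given a sparse system and a $(b,N+2h)$-ladder with at most $h$ rows, we can construct $2^{O(K)}$ instances of WSP with $O(K)$ steps each, where $K=M/\gamma+hN$, in time $2^{O(K)}$. The lists use only users of the ladder, and no more users than there are steps. For each vertex $v$ there are a step $s_v$, common to all instances, and a map $\phi_v:U\to[3]$ such that the solutions of the system are exactly the maps $v\mapsto\phi_v(\pi(s_v))$, where $\pi$ is a valid plan of one of the instances.
\end{lemma}
\begin{proof}
We first produce intermediate problems over the domain $[P]$. These have any number of $\ne$ constraints, together with explicit constraints, called \emph{tables}, of small total arity. We then simulate the tables on the ladder. To \emph{guess} something means to create one instance for each possibility.

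\paragraph{Packets and bundles.}
Identify $[P]$ with the points of the affine plane of order $Q$. Place at most $\lceil M/P\rceil$ vertices at each point. For each unordered pair of points, possibly equal, divide the edges between them into \emph{packets} of $\gamma$ edges, allowing one smaller packet. Each packet $e$ has a variable $x_e$ with values in $[3]^{2\gamma}$, regarded as a subset of $[P]$. The initial entries of a value color the endpoints of the edges of $e$, taken in a fixed order.

A \emph{port} is a pair $(e,p)$, where $p$ is one of the at most two points of the packet $e$. Each point has at most $\Lambda=4\lceil M/P\rceil/\gamma+P$ ports, which we number from 1. Two ports $(e,p)$ and $(e',p)$ \emph{interact} if $e$ and $e'$ share a vertex placed at $p$. A port interacts with at most $6\gamma$ others. So we can greedily give each port one of $6\gamma+1$ directions of the plane, with interacting ports receiving different directions.

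A \emph{bundle} consists of all ports with a given number and direction whose points lie on a given line of that direction. There are at most $(6\gamma+1)Q\Lambda$ nonempty bundles. The ports of a bundle have distinct points. The lines of the bundles of two interacting ports meet only at the point of those ports.

\paragraph{The intermediate problems.}
For each bundle, guess the multiset of the values $x_e$ at its ports. A bundle has at most $(Q+1)^{9^\gamma}$ possibilities. Since $(6\gamma+1)9^\gamma\log(Q+1)\le Q$, there are at most $2^{P\Lambda}$ guesses in all. For each element of a multiset, create a \emph{token} variable labeled by that element. The value of a token is a point.

Each bundle has one table, of arity at most $2Q$. It says that the tokens of the bundle occupy the points of its ports bijectively, that the token at the point of $(e,p)$ has label $x_e$, and that $x_e$ satisfies the edges of $e$. In addition, for interacting ports $(e,p)$ and $(e',p)$, consider a token from each of the two bundles. We require these tokens to differ if their labels, read as colorings of $e$ and $e'$, disagree on a common vertex.

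If all these constraints hold, packets that share a vertex agree on it, since otherwise two tokens that must differ would both be at its point. So the $x_e$ define a solution. Conversely, a solution gives values $x_e$, a guess and a placement of the tokens. Two tokens constrained on account of $(e,p)$ and $(e',p)$ can coincide only at $p$. Their labels would then be $x_e$ and $x_{e'}$, which agree. So all constraints hold.

Every variable occurs in a table, and the total arity of the tables is $A\le2P\Lambda=O(M/\gamma+P^2)=O(K)$.

\paragraph{Teams.}
As $2Q\le h$, we can merge tables so that all have arity at most $2h$ and all but one have arity at least $h$. Repeat variables to make every arity exactly $2h$. Repeat tables to make their number a multiple of $N$; it is then at most $A/h+N$. Divide the tables into \emph{teams} of $N$. For each team, guess the multiset of the $N$ tuples in $[P]^{2h}$ taken by the variables of its tables, and list it as $\tau_1,\dots,\tau_N$. Since $P^{2h}=N$, a team has at most $4^N$ possibilities.

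\paragraph{Aligning the rows.}
Number the rows of the ladder so that $R_1<\dots<R_b$ come first. Fix a spanning tree of the link graph. For each tree edge $ii'$, take a relation $\rho$ and a comparison $\circ$ from Observation~\ref{obs}(3). Choose offsets $o_i\in\{0,\dots,2h\}$ such that $o_{i'}-o_i$ is $1$ if $\circ$ is $<$, is $-1$ if $\circ$ is $>$, and is $0$ otherwise. Put $v_{i,j}=u_{i,j+o_i}$ for $j\in[N]$. On every tree edge, $\rho$ now contains $(v_{i,j},v_{i',j'})$ exactly when $j\circ j'$, for a new $\circ$ among $=,\ne,\le,\ge$.

For each table $\theta$ of a team and each row $i$, create a step $y_{\theta,i}$ with list $\{v_{i,j}:\tau_j\text{ satisfies }\theta\}$. Add $(\ne,y_{\theta,i},y_{\theta',i})$ for all distinct $\theta,\theta'$ in the team. In each row $i$, a valid plan thus defines a bijection $\sigma_i$ from the team to $[N]$.

Consider a tree edge $ii'$. If $\circ$ is $=$, $\le$ or $\ge$, add $(\rho,y_{\theta,i},y_{\theta,i'})$ for all $\theta$. If $\circ$ is $\ne$, add $(\rho,y_{\theta,i},y_{\theta',i'})$ for all distinct $\theta,\theta'$ in the team. Since $\sigma_i$ and $\sigma_{i'}$ are bijections, in either case these constraints hold exactly when $\sigma_i=\sigma_{i'}$. Hence all rows define the same bijection $\sigma$, and the only restriction on it is that $\tau_{\sigma(\theta)}$ satisfies $\theta$ for every $\theta$.

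\paragraph{Reading the values.}
For each variable $x$, create a step $z_x$ with list $\{v_{2p,1}:p\in[P]\}$, where $v_{2p,1}$ represents the value $p$. Copy the $\ne$ constraints of the intermediate problem to these steps.

For each table $\theta$ and each position $e\in[2h]$, holding a variable $x$, create steps $z^-$ and $z^+$ with lists
\[
L(z^\pm)=\{v_{2\tau_j(e)\pm1,\,j}:j\in[N]\}.
\]
Require both to differ from $y_{\theta',i}$ for every other table $\theta'$ of the team and every $i\in[b]$. This leaves exactly the entry with $j=\sigma(\theta)$ in each list. Finally, add $(<,z^-,z_x)$ and $(<,z_x,z^+)$. As $R_1<\dots<R_b$, these hold exactly when $z_x$ represents $\tau_{\sigma(\theta)}(e)$.

Thus every valid plan gives a solution of the intermediate problem, and every such solution arises for the right guess. There are at most $A+5h(A/h+N)=O(K)$ steps and $2^{O(K)}$ instances. The steps $y_{\theta,i}$ of a single team are at least as numerous as the users $v_{i,j}$. For a vertex $v$, let $s_v=z_{x_e}$ for a fixed packet $e$ containing $v$, and let $\phi_v$ read off the color of $v$.\qed
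\end{proof}

Circuits for the solutions of a sparse system are defined like plan circuits, with vertices as steps and $[3]$ as users. The next lemma is essentially due to Bova \emph{et al.}~\cite{BCMS}. We include a proof for our model.

\begin{lemma}\label{lem:expander}
For some $\delta_0>0$ and arbitrarily large $M$, there is a sparse system whose set of solutions needs circuits of size at least $2^{\delta_0M}$.
\end{lemma}
\begin{proof}
Take the independent sets of a cubic expander. For some constant $\eta>0$, every set $X$ with $M/3\le|X|\le2M/3$ is joined to its complement by a matching of at least $\eta M$ edges.

Trace a solution down from the output of a circuit. At a union, move to an input that contains its restriction. At a product, move to an input with the larger scope. Stop when the scope $X$ first has size at most $2M/3$. Then $|X|\ge M/3$.

If two solutions stop at the same gate, the restriction of one to $X$ combines with the restriction of the other to the complement to form a solution. So each matching edge has an end that is avoided by all independent sets stopping at that gate.

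In a graph of maximum degree at most three, at most $8/9$ of the independent sets avoid a given vertex, because adding the vertex and removing its neighbors is at most 8-to-1. Deleting the avoided ends one at a time, we see that a fraction at most $(8/9)^{\eta M}$ of the solutions stop at any one gate.\qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:circuit}.}
By Lemma~\ref{lem:trim}, for every $\gamma$ some member of $\cO$ contains the ladder required by Lemma~\ref{lem:red}. Apply that lemma to a system from Lemma~\ref{lem:expander}, and take a plan circuit for each resulting instance. Replace each input $s\mapsto u$ by the product of the assignments $v\mapsto\phi_v(u)$ over all $v$ with $s_v=s$. The union of the modified circuits computes the solutions of the system. Hence some instance, with $k=O(K)$ steps, needs circuits of size at least $2^{\delta_0M-O(K)}/O(M)$.

For item 1, fix a large $\gamma$ and one organization, so that $n$, $h$ and $N$ are constant. As $M\to\infty$ we have $k=O(M/\gamma)$, while the size is at least $2^{\delta_0M/2}$. This is not $O(c^kn^c)$ if $\gamma$ is large enough in terms of $c$.

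For item 2, take $\gamma=\lfloor(\log\log M)/100\rfloor$. Then $P\le(\log M)^{1/5}$ and $h=O((\log M)^{2/5})$, so $hN=M^{o(1)}$ and $K=O(M/\log\log M)$. Delete all users other than the $v_{i,j}$. The organization remains in $\cO$, and $n\le k$. The size is at least $2^{\delta_0M/2}=2^{\Omega(k\log\log k)}$, and $k\ge N$ tends to infinity.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:time}.}
Remove isolated vertices and regard the graph as a sparse system. For item 1, fix $\gamma$ and build one suitable organization, with its ladder, into the algorithm. Solving all instances from Lemma~\ref{lem:red} takes time $2^{O(M/\gamma+hN)}$, where the constant in the exponent does not depend on $\gamma$, up to a factor that is constant for fixed $\gamma$. This is $O(2^{\delta M})$ for large enough $\gamma$.

For item 2, take $\gamma=\lfloor(\log\log M)/100\rfloor$ as above. We do not know which ladders occur in $\cO$, so we try them all. The organization induced by a regular array with a given number of columns is determined by three types for each ordered pair of rows. Hence there are at most $hq^{3h^2}=M^{o(1)}$ candidates.

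For each candidate that is a ladder of the required size, construct the instances and run the assumed algorithm, cutting it off at its time bound. When it answers yes, try to extract a plan by restricting the lists to single users, one step at a time. Accept only if this produces a proper 3-coloring. We therefore never accept wrongly. Since $\cO$ is hereditary, at least one candidate belongs to $\cO$, and on that candidate we find a coloring if there is one. As $K=O(M/\log\log M)$, the total time is $2^{O(Mf(M)/\log\log M)}$.\qed

\end{document}
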